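# A Short Proof of the Consistency Rate of Copula-Granger

Claude

*Autonomous unpublished manuscript*

## Abstract

Copula-Granger learns temporal dependencies by applying the Lasso to Winsorized normal scores. The main theorem of Bahadori and Liu asserts that it converges at the rate of the ordinary Lasso. We show that this is false at the truncation level they prescribe. We then give a short proof of their rate for every truncation level between $1/T$ and the rate itself. For the prescribed level we obtain the rate plus a bias term, which is sharp up to logarithms. The proof rests on a Chernoff bound for order statistics, Gaussian concentration and Hölder's inequality.

## 1 Introduction

Time series from climate science, neuroscience and social media are numerous, short and seldom Gaussian. Bahadori and Liu [1] proposed *Copula-Granger* for such data: replace each observation by a normal quantile of its rank, then fit a sparse autoregression. Consider $n$ series of length $T$ with maximal lag $L$ and $s$ non-zero coefficients, and write $N=T-L$ and $p=nL$. Their main result [1, Theorem 4.1] states that, for incoherent designs,

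$$\|\widehat\beta-\beta\|_2=\mathcal O_P\Big(K\sqrt{\tfrac{s\log p}{N}}\Big),\tag{1.1}$$

where $K$ depends on sparse eigenvalues. The ranks are truncated at level $\delta_*=(4N^{1/4}\sqrt{\pi\log N})^{-1}$.

A proof of (1.1) faces two challenges: (i) every score depends on an entire serially dependent sample, and (ii) truncation biases the regression. The second cannot be overcome at level $\delta_*$, and **the theorem as printed is false**, even for two independent AR(1) series. We prove (1.1) whenever the truncation level satisfies $1/T\le\delta\lesssim\sqrt{s\log p/N}$. This always admits $\delta=N^{-1/2}$, and it admits $\delta_*$ when $s\log p\gtrsim\sqrt N/\log N$.

The proof has three steps. Sorting shows that the scores are close to the clipped latent series (Lemma 4.1). Hölder's inequality passes this to the regression residual (Lemma 4.2). Comparing two values of the Lasso objective then gives the rate (Theorem 4.1).

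Section 2 reviews the model and earlier work. Section 3, which is independent of the rest, treats the path-delay theorem of [1]. Section 4 presents the main result and Section 5 the counterexample. The supplementary materials contain the complete proofs.

## 2 Preliminaries and Related Work

In the *Granger non-paranormal model*, $Z_i(t)=F_i(X_i(t))$ is a stationary Gaussian VAR($L$) process whose innovations are independent and have positive variances. To identify the coefficients, we take the unknown $F_i$ strictly increasing and $Z_i(t)\sim\mathcal N(0,1)$, as in the analysis of [9]. For a fixed target $j$,

$$Z_j(t)=\sum_{i=1}^n\sum_{l=1}^L\beta_i(l)Z_i(t-l)+\varepsilon(t),$$

where $\beta\in\mathbb R^p$ has at most $s$ non-zero entries and $s\ge1$.

Let $R_i(t)$ be the rank of $X_i(t)$, and hence of $Z_i(t)$, within its series. For $1/T\le\delta<1/2$, the *score* $U_i(t)$ is obtained by clipping $R_i(t)/T$ to $[\delta,1-\delta]$ and applying $\Phi^{-1}$. The Copula-Granger estimate is any

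$$\widehat\beta\in\arg\min_{\alpha}\ \sum_{t=L+1}^T\Big(U_j(t)-\sum_{i,l}\alpha_i(l)U_i(t-l)\Big)^2+\lambda\|\alpha\|_1 .$$

For a $p\times p$ matrix, let $\phi_{\min}(m)$ and $\phi_{\max}(m)$ be the extremes of its quadratic form over $\lceil m\rceil$-sparse unit vectors. Given a multiplier $e>0$, put

$$\phi_-=\phi_{\min}(se^2),\qquad \phi_+=\phi_{\max}(s+\min(N,p)),\qquad K=\phi_+/\phi_-^2 .$$

We call the matrix *incoherent* if $e\phi_-\ge16\phi_+>0$. The condition of Meinshausen and Yu [10] used in [1], $\liminf e\phi_-/\phi_+\ge18$, implies this for large $T$.

Let $\widehat S$ be the Gram matrix of the lagged scores divided by $N$. In [10] the condition is imposed on the Gram matrix, while the statement in [1] writes an expectation. We treat both $\widehat S$ and $\mathbb E\widehat S$. The further assumption in [1] that the untransformed covariance is incoherent is not needed.

The argument in [1] combines the covariance bound of Liu, Lafferty and Wasserman [9] with the bias and variance analysis of [10]. That covariance bound concerns independent data and is slower than $N^{-1/4}$, so it cannot give (1.1). Basu and Michailidis [2] obtain the Lasso rate when the Gaussian process is observed. Fan, Han and Park [7] study other estimators for the copula VAR model.

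The closest work is by Zhao [11], who proves the Lasso rate for untruncated normal scores of *independent* observations. The idea of treating the score error as a Lipschitz function of the latent column appears there, and we use it too. That proof goes on to use a sharp Wasserstein estimate from [4], second-order expansions of two correlation matrices, and a matrix deviation inequality. One of its conditioning steps relies on independent rows. We need none of these, because Hölder's inequality requires only a rough bound on the error.

The gain from an exponent below 2 is known for independent Gaussian samples [4]. We handle serial dependence with an inequality of Chen, Dafnis and Paouris [6], which we reprove. The final Lasso step is standard [3, 5].

We quote two textbook facts [8]. If $G$ is Gaussian with covariance $\preceq MI$ and $f$ is $\kappa$-Lipschitz, then

$$\mathbb P[\,|f(G)-\mathbb Ef|>\kappa t\,]\le2e^{-t^2/(2M)},\qquad \operatorname{Var}f\le M\,\mathbb E\|\nabla f\|_2^2 .\tag{2.1}$$

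If moreover $\mathbb Ef^2\le C$ and $t\ge1$, it follows that outside the same event

$$|f(G)^2-\mathbb Ef^2|\le C(\kappa t+\kappa^2t^2).\tag{2.2}$$

Throughout, $C,c>0$ depend only on $M$ and may change from line to line.

## 3 Path delays in Granger networks

Unroll a Granger network in time, so that an edge of delay $\tau\ge1$ joins time $t-\tau$ to time $t$. Let $O$ be the set of observed series other than $X_j$. Let $X_j=X_{(1)},\dots,X_{(\ell)}=X_i$ be an *m-connected* path pointing to $X_i$: its colliders lie in $O$ and its other interior nodes do not.

Let $T_k$ be the delay from $X_{(k)}$ to $X_i$, with backward edges counted negatively. The path has exactly one unrolled copy ending at $X_i(t)$, with vertices $X_{(k)}(t-T_k)$. Following the proofs in [1], call the path *connected* if this copy starts before $t$ and is d-connected given the values of $O$ before $t$.

**Proposition 3.1.** *The path is connected if and only if $T_1>0$ and $T_k>0$ at every collider.*

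*Proof.* The copy starts before $t$ exactly when $T_1>0$. Its interior non-colliders are not conditioned on, so they do not block it. A collider with $T_k>0$ is conditioned on and does not block it either. A collider with $T_k\le0$ lies at time $t$ or later, as do all its descendants, so it blocks the copy. ∎

Thus a positive total delay is necessary, which is how [1] applies its Theorem 3.1. It is not sufficient, although that theorem is worded so. Take $X_3\to X_2\leftarrow X_4\to X_1$ with unit delays, white $X_3$ and $X_4$, and $X_4$ hidden. The total delay is 1, yet $X_1(t)$ is independent of the whole past.

## 4 Consistency of Copula-Granger

When the model changes with $T$, its stability must be uniform. This is left implicit in [1], and we use spectral bounds of the kind found in [2].

**Assumption 4.1.** *We have $L\le T/2$, $p\ge2$ and $\log p\le N$. For a constant $M\ge1$, the array $(Z_i(t))_{i\le n,\,t\le T}$ has covariance $\preceq MI$, and $\sum_i|\sum_l\beta_i(l)\omega^l|^2\le M$ for all complex $|\omega|=1$.*

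Every fixed stationary model with $p\ge2$ satisfies this for large $T$. The lag $L$ and the norm $\|\beta\|_1$ are allowed to grow. Write $\eta=\sqrt{\log p/N}$.

**Theorem 4.1.** *Under Assumption 4.1, let $\lambda=A\sqrt{N\log p}$ for a constant $A\ge A_0(M)$, and let $1/T\le\delta\le M\sqrt s\,\eta$.*

*(a) With probability at least $1-C/p$, if $\widehat S$ is incoherent then*

$$\|\widehat\beta-\beta\|_2\le\frac{CA}{\phi_-}\sqrt{\frac{s\log p}N}\le CA\,K\sqrt{\frac{s\log p}N}.\tag{4.1}$$

*(b) For large $T$, the same holds with incoherence, $\phi_\pm$ and $K$ defined by $\mathbb E\widehat S$, provided $K^2Ls\log(pT)=o(N)$.*

*In either case (1.1) follows when $p\to\infty$. It also holds for every fixed model.*

*Proof.* Section 7.3 derives (a) from the next two lemmas. Section 7.4 gives the remaining claims. ∎

Let $h$ clip to $[-a,a]$, where $a=\Phi^{-1}(1-\delta)$. Let $Z$ be the $N\times(p+1)$ matrix whose column 0 is the latent target and whose other columns are the lagged latent series. Form $U$ from the scores in the same way, and put

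$$W=h(Z),\qquad \Delta=U-W,\qquad b=(1,-\beta).$$

A subscript $c$ selects a column, and vectors in $\mathbb R^p$ are given a zero in coordinate 0. For vectors indexed by time, $|x|_r^r$ is the average of $|x_t|^r$ and $\langle x,y\rangle$ is the average of $x_ty_t$. Both lemmas hold under Assumption 4.1 for all $1/T\le\delta<1/2$.

**Lemma 4.1.** *We have $\mathbb E|\Delta_c|_2^2\le C\log T/T$. With probability at least $1-C/p$, all columns satisfy*

$$|\Delta_c|_{3/2}\le C\eta,\qquad|\Delta_c|_2\le C\sqrt{\log(pT)/N}.$$

**Lemma 4.2.** *Let $\mu_c=\mathbb E\langle Wb,W_c\rangle$ for $1\le c\le p$. Then $\|\mu\|_2\le C\delta$. With probability at least $1-C/p$, all $\gamma\in\mathbb R^p$ satisfy*

$$|\langle Ub,U\gamma\rangle-\mu^\top\gamma|\le C\eta\big(\|\gamma\|_1+\sqrt s\,|U\gamma|_2+\sqrt s\,\|\gamma\|_2\big).\tag{4.2}$$

*Proof.* See Sections 7.1 and 7.2. ∎

**Remarks.** 1. Bound (4.1) controls the whole vector, and therefore each lag block considered in [1].

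2. For larger $\delta$, including $\delta_*$, the same proof gives

$$\|\widehat\beta-\beta\|_2\le CA\,K\,(\sqrt s\,\eta+\delta)\tag{4.3}$$

in either of two ways. One may keep $\lambda$ and apply the theorem, with its hypotheses and $K$, at sparsity level $s+\lceil\delta^2/\eta^2\rceil$. Or one may keep $s$ and take $\lambda=AN\max(\eta,\delta/\sqrt s)$, since (4.2) stays true when $\eta$ is enlarged.

## 5 The effect of Winsorization

Clipping adds a small non-linear component to each regressor. Like measurement error, this component shifts the fitted coefficients.

**Proposition 5.1.** *Take $2\le n\le T$ independent Gaussian AR(1) series with unit variance and coefficient $1/2$. Let $L=s=1$, $\delta=\delta_*$ and $\lambda=\mathcal O(\sqrt{N\log n})$. With probability tending to one, the latent covariance, $\widehat S$ and $\mathbb E\widehat S$ satisfy the incoherence condition of [10] with $K\le C\log T$, and yet*

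$$\|\widehat\beta-\beta\|_2\ge c\,T^{-1/4}(\log T)^{-2}.$$

*Proof.* Section 7.5 shows that one coordinate of $\mu$ has size at least $c\delta_*/\log T$, which the penalty is too small to absorb. ∎

Here (1.1) would give $\mathcal O_P(T^{-1/2}\log^{3/2}T)$. So the printed theorem fails both for fixed $n$ and for $n=T>N$, and the term $\delta_*$ in (4.3) is sharp up to logarithms.

For $n=2$ the lower bound holds for at least one of the two coefficients, so the blockwise statement fails too. Rescaling these two series by their sample means and deviations, as in [1], changes the scores by only $\mathcal O_P(T^{-1/2})$ in $|\cdot|_2$ and does not affect the argument.

## 6 Conclusion

Copula-Granger attains the Lasso rate when its truncation level does not exceed that rate. The level $\delta_*$ is too large in general, whereas $\delta=N^{-1/2}$ and $\delta=1/T$ are always admissible. We leave open whether the factor $L$ in the condition of Theorem 4.1(b) can be removed.

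## 7 Supplementary Materials

### 7.1 Proof of Lemma 4.1

Let $G\in\mathbb R^T$ be one latent series, with covariance $\Sigma\preceq MI$.

**Decoupling.** For bounded measurable $f$,

$$\mathbb E\exp\Big(\frac1M\sum_tf(G_t)\Big)\le\big(\mathbb Ee^{f(G_1)}\big)^{T/M}.\tag{7.1}$$

This is a case of [6, Theorem 1(i)], and the following is a martingale form of the semigroup proof given there. Let $B$ be a Brownian motion with $\operatorname{Cov}B(1)=\Sigma$. The positive martingales $Y_t(u)=\mathbb E[e^{f(B_t(1))}\mid B_t(u)]$ can be written as $dY_t=Y_tv_t\,dB_t$. By Itô's formula, the bounded process $\Pi=\prod_tY_t^{1/M}$ has drift

$$\tfrac12\Pi\,\big(M^{-2}v^\top\Sigma v-M^{-1}\|v\|_2^2\big)\le0 .$$

Hence $\mathbb E\Pi(1)\le\Pi(0)$, which is (7.1).

**Order statistics.** For $k<T$, put $u=k/T$, $q_k=\Phi^{-1}(u)$ and

$$I(y)=u\log\frac u{\Phi(y)}+(1-u)\log\frac{1-u}{\Phi(-y)} .$$

Apply (7.1) to multiples of $\mathbf 1_{(-\infty,y]}$. Chernoff's argument then bounds both $\mathbb P[G_{(k)}>y]$ for $y>q_k$ and $\mathbb P[G_{(k)}\le y]$ for $y<q_k$ by $e^{-TI(y)/M}$.

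The function $\psi=(-\log\Phi)''$ is positive and continuous and tends to 1 at $-\infty$, so $\psi\ge c$ on $(-\infty,0]$. Therefore

$$I''(y)=u\psi(y)+(1-u)\psi(-y)\ge c\min(u,1-u).$$

Since $I(q_k)=I'(q_k)=0$, integrating the tails gives

$$\mathbb E(G_{(k)}-q_k)^2\le C/\min(k,T-k).\tag{7.2}$$

Set $q_T=q_{T-1}=-q_1$. By symmetry, the bound for $k=1$ also holds for $k=T$.

**All series at once.** Let $D_r=|\operatorname{sort}(G)-q|_r$. Summing (7.2), with Jensen's inequality for the second bound, gives

$$\mathbb ED_2^2\le\frac CT\sum_{k\le T}k^{-1}\le\frac{C\log T}T,\qquad \mathbb ED_{3/2}^{3/2}\le\frac CT\sum_{k\le T}k^{-3/4}\le CT^{-3/4}.$$

Sorting is a Euclidean contraction, so $D_r$ is $T^{-1/2}$-Lipschitz for $1\le r\le2$. By (2.1), with probability at least $1-C/p$ we have $D_r\le\mathbb ED_r+C\eta$ for both exponents and all $n$ series.

At the time of rank $k$, the score is $h(q_k)$, because $\delta\ge1/T$, and the clipped latent value is $h(G_{(k)})$. Since $h$ is 1-Lipschitz and $N\ge T/2$, we have $|\Delta_c|_r\le2D_r$. ∎

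### 7.2 Proof of Lemma 4.2

By Parseval's identity, Assumption 4.1 gives $\|b\|_2\le C$, and so $\|b\|_1\le C\sqrt s$. It also shows that $Wb$ is a $C$-Lipschitz function of the latent array in Euclidean norms.

Let $z$ be a row of $Z$, with covariance $\Gamma$, and put $w=h(z)$ and $d=z-w$. Both are centered, so the variance bound in (2.1) gives

$$\mathbb E(v^\top w)^2\le M\|v\|_2^2,\qquad\mathbb E(v^\top d)^2\le2\delta M\|v\|_2^2 .\tag{7.3}$$

**The bias.** Gaussian integration by parts gives $\mathbb E\,dz^\top=2\delta\Gamma$, so $\mathbb Eww^\top=(1-4\delta)\Gamma+\mathbb Edd^\top$. The innovation $b^\top z$ is independent of the lagged coordinates, so $b^\top\Gamma\gamma=0$. Hence

$$\mu^\top\gamma=\mathbb E[(b^\top d)(\gamma^\top d)].\tag{7.4}$$

Cauchy–Schwarz and (7.3) give $\|\mu\|_2\le C\delta$.

**The fluctuation.** Write

$$\langle Ub,U\gamma\rangle=\langle Wb,W\gamma\rangle+\langle Wb,\Delta\gamma\rangle+\langle\Delta b,U\gamma\rangle .$$

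The functions $|Wb\pm W_c|_2$ are $CN^{-1/2}$-Lipschitz and have bounded second moments. By (2.2) and polarization, with probability at least $1-C/p$ we have $|Wb|_2\le C$ and $|\langle Wb,W_c\rangle-\mu_c|\le C\eta$ for all $c\ge1$. So the first term is within $C\eta\|\gamma\|_1$ of $\mu^\top\gamma$.

Choose conjugate exponents $(r,r')=(2,2)$ if $p>N^{1/3}$, and $(3/2,3)$ otherwise. In both cases Lemma 4.1 gives $|\Delta_c|_r\le C\eta$. By Hölder's inequality, the other two terms are together at most

$$C\eta\big(|Wb|_{r'}\|\gamma\|_1+\sqrt s\,|U\gamma|_{r'}\big)$$

in absolute value. This proves (4.2) when $r'=2$.

When $p\le N^{1/3}$, it remains to show that $|Wv|_3+|\Delta v|_3\le C$ for all unit $v\in\mathbb R^{p+1}$. By Lemma 4.1,

$$|\Delta v|_3\le N^{1/6}|\Delta v|_2\le CN^{1/6}\sqrt{p\log N/N}\le C .$$

By (2.1), $v^\top w$ is sub-Gaussian, so $\mathbb E|Wv|_3\le C$. Each latent value occurs at most $L+1$ times in $Z$, so $|Wv|_3$ is $N^{-1/3}\sqrt{L+1}$-Lipschitz. Apply (2.1) with $t=C\sqrt p$ on a $\frac12$-net of the unit sphere with at most $5^{p+1}$ points. With probability at least $1-C/p$, we get $|Wv|_3\le C+CpN^{-1/3}\le C$ on the net. The supremum over the sphere is at most twice as large. ∎

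### 7.3 Proof of Theorem 4.1(a)

Put $\gamma=\widehat\beta-\beta$, $g=\|\gamma\|_2$ and $x=|U\gamma|_2$. Comparing the objective at $\widehat\beta$ and at the $s$-sparse $\beta$ gives

$$x^2\le2\langle Ub,U\gamma\rangle+A\eta\,(2\sqrt s\,g-\|\gamma\|_1).\tag{7.5}$$

Insert Lemma 4.2, noting that $|\mu^\top\gamma|\le C\delta g\le C\sqrt s\,\eta g$. For $A\ge A_0(M)$ we obtain

$$x^2+\tfrac12A\eta\|\gamma\|_1\le\tfrac12A\eta\sqrt s\,(x+5g).\tag{7.6}$$

Let $m=\lceil256s\phi_+/\phi_-\rceil$. Incoherence gives $m\le\lceil se^2\rceil$. Since $\phi_->0$ and $\widehat S$ has rank at most $N$, we also have $\min(m,p)\le N$. Thus every $m$-sparse $v\in\mathbb R^p$ satisfies

$$0.9\sqrt{\phi_-}\,\|v\|_2\le|Uv|_2\le1.1\sqrt{\phi_+}\,\|v\|_2,\tag{7.7}$$

with slack that will serve in part (b).

Split $\gamma$ into blocks of $m$ coordinates in decreasing order of magnitude. Each entry of a block is at most the average magnitude in the preceding block. So the Euclidean norms of the blocks after the first have a sum $\tau$ with

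$$\tau\le\|\gamma\|_1/\sqrt m\le\tfrac1{16}\sqrt{\phi_-/\phi_+}\,(x+5g),$$

where the second inequality uses (7.6). By (7.7),

$$x\ge0.9\sqrt{\phi_-}\,(g-\tau)-1.1\sqrt{\phi_+}\,\tau\ge\sqrt{\phi_-}\,(g/4-x/8).$$

Also $\phi_-\le N^{-1}\sum_kq_k^2\le C$. It follows that $x+5g\le Cx/\sqrt{\phi_-}$. Now (7.6) gives $x\le CA\eta\sqrt{s/\phi_-}$, and hence $g\le CA\eta\sqrt s/\phi_-$. Since $1/\phi_-\le K$, this is (4.1). ∎

### 7.4 Proof of the remaining claims of Theorem 4.1

Let $H$ be the lagged block of $\mathbb Eww^\top$.

**Lemma 7.1.** *Fix an integer $m\ge1$ and put $\theta=\sqrt{Lm\log(pT)/N}$. With probability at least $1-C/p$, both $v^\top\widehat Sv$ and $v^\top(\mathbb E\widehat S)v$ are within $C(\theta+\theta^2)$ of $v^\top Hv$ for all $m$-sparse unit vectors $v$.*

*Proof.* The function $|Wv|_2$ is $\sqrt{(L+1)/N}$-Lipschitz, with second moment $v^\top Hv\le M$. Take a $\frac14$-net of the unit sphere on each support of size $\min(m,p)$, with at most $(9p)^m$ points in all. By (2.2) with $t=C\sqrt{m\log p}$,

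$$\big||Wv|_2^2-v^\top Hv\big|\le C(\theta+\theta^2)$$

on these nets. Since this is a quadratic form, passing to the spheres at most doubles the bound. Lemma 4.1 and $\|v\|_1\le\sqrt m$ give $|\Delta v|_2\le C\theta$ and $\mathbb E|\Delta v|_2^2\le C\theta^2$. Expand $|Wv+\Delta v|_2^2$ and apply Cauchy–Schwarz. ∎

**Part (b).** With $m$ as in Section 7.3,

$$\theta^2/\phi_-^2\le CK^2Ls\log(pT)/N\to0 .$$

As $\phi_-\le C$, we have $\theta\to0$, and so $m\le N$ for large $T$. Lemma 7.1 now gives (7.7), and the rest of Section 7.3 is unchanged.

**A fixed model.** Adjoin a fixed but arbitrarily large number of independent white series. This leaves $M$ and the original scores unchanged, and makes the failure probability $C/p$ in the lemmas arbitrarily small.

For the original columns, Lemma 4.2 therefore gives $\langle Ub,U_c\rangle=\mathcal O_P(N^{-1/2})$. Since $\delta\to0$, Lemma 7.1 shows that $\widehat S$ converges in probability to the lagged latent covariance, which is positive definite. Then (7.5) gives $g=\mathcal O_P(N^{-1/2})$. This is (1.1), because $K\ge1/\phi_-\ge c$. ∎

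### 7.5 Proof of Proposition 5.1

Assumption 4.1 holds with $M=3$. Adjoin independent copies until there are $T$ series, and apply the lemmas to the enlarged system. Their conclusions then hold for the original columns with probability tending to one.

**Incoherence.** The lagged latent covariance is $I$, and $H=(1-o(1))I$. Take $e=\log^2T$. For both $\widehat S$ and $\mathbb E\widehat S$, Lemma 7.1 with $m=\lceil e^2\rceil$ gives $\phi_-\to1$. With $m=T$ it bounds all eigenvalues by $C\log T$. Hence $e\phi_-/\phi_+\to\infty$ and $K\le C\log T$.

**The bias.** Let column 1 be the lag of the target, so that $z_0$ and $z_1$ have correlation $1/2$. The odd function $y-h(y)$ has first Hermite coefficient $2\delta$, and its other Hermite components have degree at least 3. Mehler's formula therefore gives $\mathbb Ed_0d_1\le2\delta^2+\frac18\mathbb Ed_1^2$. By (7.4),

$$\mu_1=\mathbb Ed_0d_1-\tfrac12\mathbb Ed_1^2\le2\delta^2-\tfrac38\mathbb Ed_1^2 .$$

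The ratio $\Phi(-a-1/a)/\Phi(-a)$ tends to $\exp(-1)$, and $a^2\le2\log(1/\delta_*)\le\log T$ for large $T$. So

$$\mathbb Ed_1^2\ge a^{-2}\,\mathbb P[\,|z_1|>a+1/a\,]\ge c\delta_*/\log T .$$

Thus $|\mu_1|\ge cT^{-1/4}(\log T)^{-3/2}$ for large $T$.

**The error.** Put $\gamma=\widehat\beta-\beta$. Optimality in coordinate 1 gives $|\langle Ub-U\gamma,U_1\rangle|\le\lambda/(2N)$. Combine this with Lemma 4.2 at the first coordinate vector and with the eigenvalue bound above:

$$|\mu_1|\le\mathcal O\big(\sqrt{\log T/T}\big)+|U\gamma|_2\,|U_1|_2\le\mathcal O\big(\sqrt{\log T/T}\big)+C\sqrt{\log T}\,\|\gamma\|_2 .$$

The first term is $o(|\mu_1|)$, so $\|\gamma\|_2\ge cT^{-1/4}(\log T)^{-2}$. ∎
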